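# Optimal Quadratic Bounds on the Log-Sum-Exp Function with Applications to Gaussian Mode Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic upper bounds on the log-sum-exp function are a standard way to make a softmax likelihood conjugate to a Gaussian prior. With two classes, the best such bound is the closed-form bound of Jaakkola and Jordan. This paper determines the cost of finding the best bound with $K$ classes. We give a randomized algorithm that finds it to inverse-polynomial accuracy in time $K^{O(\log\log K)}$, and we show that the order of this exponent is optimal under the Exponential Time Hypothesis (ETH). In polynomial time one can come within $\alpha\ln K$ of the optimum for every fixed $\alpha>0$, but under Gap-ETH not within $o(\ln K)$. The same results hold for finding the mode of a Gaussian kernel density estimate, which answers a question of Luo, Musco and Widdershoven.

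## 1 INTRODUCTION

The log-sum-exp function $\mathrm{LSE}(x)=\ln\sum_{j=1}^K e^{x_j}$ normalizes the softmax likelihood, and it is what makes Bayesian multinomial regression and multiclass Gaussian process classification non-conjugate. A common remedy is to replace it by a quadratic $Q\ge\mathrm{LSE}$, called a *majorizer*. The softmax probability of class $j$ is then at least $e^{x_j-Q(x)}$, which has Gaussian form. If the logits $X$ have mean $\mu$ and covariance $C$ under the variational posterior, the tightest evidence bound comes from solving

$$V(\mu,C)=\inf\{\mathbb E\,Q(X):\ Q\text{ quadratic},\ Q\ge \mathrm{LSE}\text{ on }\mathbb R^K\}.\tag{1}$$

For $K=2$, problem (1) is solved by the bound of Jaakkola and Jordan (2000). Many bounds have been proposed for larger $K$. To our knowledge, it has remained open whether an optimal one can be computed efficiently.

We settle this question under standard complexity assumptions. To inverse-polynomial accuracy, (1) is neither solvable in polynomial time nor NP-hard: its complexity is $K^{\Theta(\log\log K)}$. Moreover, no polynomial-time rule, and hence no efficiently evaluable formula, always returns a majorizer within $o(\ln K)$ of the optimum.

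Section 2 shows that checking a majorizer amounts to finding the mode of a Gaussian mixture. In Section 3 we locate that mode with a self-reinforcing sampling process, and then refine it by reducing to $O(\log K)$ variables. In Section 4 we encode a formula with about $d\log d$ variables in a mixture of only $e^{O(d)}$ Gaussians. The resulting running times are:

| Additive error | Sufficient (Theorem 1) | Necessary (Theorem 2) |
|---|---|---|
| $1/K$ | $K^{O(\log\log K)}$ | $K^{\Omega(\log\log K)}$ under ETH |
| $\alpha\ln K$, small fixed $\alpha$ | $K^{O(\log(1/\alpha))}$ | $K^{\Omega(\log\log(1/\alpha))}$ under Gap-ETH |

Section 5 transfers these results to kernel density estimation.

### 1.1 Related Work

For two classes, optimality properties of the Jaakkola–Jordan bound are studied by de Leeuw and Lange (2009) and Anceschi et al. (2024). For more classes, Böhning (1992) gave a bound of fixed curvature and Bouchard (2007) combined $K$ binary bounds. Jebara and Choromanska (2012) and Browne and McNicholas (2015) adapted the curvature to a point of tangency. None of these is known to solve (1). Other work obtains conjugacy by replacing the softmax likelihood (Galy-Fajou et al., 2019; Snell and Zemel, 2021; Wojnowicz et al., 2022).

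The closest algorithmic work is on mode finding. Lee et al. (2021) solved the low-dimensional Gaussian problem through systems of polynomial inequalities, an idea that we use in our last step. In high dimension, they and Luo et al. (2023) used random projections to obtain $(1-\varepsilon)$-approximations in time $\exp(\mathrm{poly}(\log K,1/\varepsilon))$. Luo et al. proved NP-hardness for the box kernel and asked for hardness results for kernels such as the Gaussian.

Our sampling argument combines Maurey's empirical method (Pisier, 1981) with the plug-in prediction of prequential coding (Dawid, 1984). The refinement is a Lyapunov–Schmidt reduction of the mean-shift iteration (Fukunaga and Hostetler, 1975). The hardness proof uses a lattice rule built one component at a time (Sloan and Reztsov, 2002). It packs logarithmically many bits into each variable, as in Lokshtanov et al. (2018).

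## 2 PRELIMINARIES

From now on $K\ge3$, $L=\ln K$, and $|\cdot|$ is the Euclidean norm. Inputs are rational and have total length $N$, and $C$ may be singular. We write

$$Q(x)=c+b^\top(x-\mu)+\tfrac12(x-\mu)^\top A(x-\mu),\qquad \mathrm{val}(Q)=c+\tfrac12\operatorname{tr}(AC).$$

Then $\mathbb E\,Q(X)=\mathrm{val}(Q)$ for every $X$ with mean $\mu$ and covariance $C$.

### 2.1 Basic Bounds and Gaussian Mixtures

The function LSE is 1-Lipschitz in the maximum norm, hence also in $|\cdot|$, and its Hessian is at most $I$. Thus, for every $X$ with the given moments,

$$\mathbb E\,\mathrm{LSE}(X)\le V(\mu,C)\le \mathrm{LSE}(\mu)+\tfrac12\operatorname{tr}C.\tag{2}$$

Suppose that $A\succ0$ and substitute $x=\mu+A^{-1/2}y$. The violation $\mathrm{LSE}(x)-Q(x)$ becomes

$$F(y)=\ln\sum_{j=1}^K w_j\,e^{-|y-a_j|^2/2},\tag{3}$$

where $a_j=A^{-1/2}(e_j-b)$ and $\ln w_j=\mu_j-c+|a_j|^2/2$. So $Q$ is a majorizer exactly when $\max F\le0$.

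By *mode finding* we mean maximizing (3), given arbitrary centers $a_j$ in any dimension and arbitrary log-weights $\ln w_j$. We fix a global maximizer $y^*$ and write $F^*=F(y^*)$.

### 2.2 Complexity Assumptions

ETH (Impagliazzo and Paturi, 2001) asserts that, for some $c_0>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{c_0n})$.

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts the same for the following promise problem, for some constants $\gamma\in(0,1)$ and $\Delta\ge1$. Each variable occurs in at most $\Delta$ clauses, and either the formula is satisfiable or every assignment violates at least $\gamma n$ clauses. Bounding the occurrences loses no generality (Papadimitriou and Yannakakis, 1991).

We take both hypotheses to cover randomized algorithms. Our reductions are deterministic, so the deterministic hypotheses suffice against deterministic algorithms.

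## 3 OPTIMAL BOUNDS FROM MODE FINDING

### 3.1 Locating the Mode

**Responsibilities.** Let $q_j(y)=w_je^{-|y-a_j|^2/2-F(y)}$, which is a probability vector, and let $q^*=q(y^*)$. Stationarity of $y^*$ gives $\sum_jq_j^*a_j=y^*$. Since $F^*\ge F(a_j)\ge\ln w_j$, we also have $q_j^*\le e^{-|a_j-y^*|^2/2}$. Therefore

$$\sum_jq_j^*|a_j-y^*|^2\le2\sum_jq_j^*\ln(1/q_j^*)\le2L.\tag{4}$$

Next, $\ln(q_j^*/q_j(y))=\frac12|y-a_j|^2-\frac12|y^*-a_j|^2+F(y)-F^*$. Averaging under $q^*$ yields

$$\mathrm{KL}(q^*\,\|\,q(y))+\big(F^*-F(y)\big)=\tfrac12|y-y^*|^2.\tag{5}$$

Both terms on the left are non-negative, so each is at most the right side.

**Sampling.** By (4), the average of a few centers drawn from $q^*$ is close to $y^*$. We do not know $q^*$, and guessing $k$ draws blindly costs $K^k$. However, (5) shows that the draws made so far predict the law of the next one. We therefore draw $J_1$ uniformly from $\{1,\dots,K\}$ and continue with

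$$\bar y_t=\frac1t\sum_{i\le t}a_{J_i},\qquad J_{t+1}\sim q(\bar y_t).\tag{6}$$

Imitating $q^*$ at step $t+1$ then costs only $L/t$ in relative entropy.

**Lemma 1.** *For every $k\ge1$, the process (6) satisfies $|\bar y_k-y^*|^2\le4L/k$ with probability at least $\frac14K^{-4-2\ln k}$.*

The proofs of this and all later statements are in Appendix A.

### 3.2 Refining the Mode

Reaching accuracy $1/K$ with Lemma 1 alone would take time $K^{O(\log K)}$. We use it only to get within distance $1/\mathrm{poly}(L)$ of $y^*$. There the covariance of the centers has trace $O(L)$, so mean shift is a contraction in all but $O(L)$ directions. Eliminating the contracting directions leaves an analytic function of $O(L)$ variables, which we replace by a polynomial of degree $\mathrm{poly}(\log(K/\varepsilon))$.

**Lemma 2.** *There is an explicit $\rho=\Theta(L^{-2})$ with the following property. Given $\varepsilon\in(0,\frac12]$ and a point $\hat y$ with $|\hat y-y^*|\le\rho$, one can deterministically find $y$ with $F(y)\ge F^*-\varepsilon$ in time $(\ln(K/\varepsilon))^{O(L)}\,\mathrm{poly}(N)$.*

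### 3.3 From Modes to Bounds

Problem (1) is a convex program in $(c,b,A)$. By (3), a mode finder is an approximate separation oracle for it.

**Theorem 1.** *For $\varepsilon\in(0,\frac12]$, there are randomized algorithms with running time $(\ln(K/\varepsilon))^{O(\ln K)}\,\mathrm{poly}(N)$ that, with probability at least $2/3$,*

*(a) given a mixture (3), return $y$ with $F(y)\ge F^*-\varepsilon$;*

*(b) given $\mu$ and $C\succeq0$, return a majorizer $Q$ with $\mathrm{val}(Q)\le V(\mu,C)+\varepsilon$.*

*For $\alpha\in(0,1]$, both tasks can be solved with error $\alpha\ln K$ in time $K^{O(\ln(2/\alpha))}\,\mathrm{poly}(N)$.*

## 4 HARDNESS FROM PERIODIC MIXTURES

Consider a 3-CNF formula with $n$ variables and $m$ clauses, and let $\mathrm{opt}$ be the least number of clauses violated by an assignment. We build a mixture that is almost flat on a cube, with a small periodic ripple that counts violated clauses.

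**Assignments.** Split the variables into $d=\lceil n/\ell\rceil$ blocks of $\ell\ge1$ bits, padding the last block if needed, and let $R=2^\ell$. Identify the assignments of a block with $\{0,1/R,\dots,(R-1)/R\}$. Let $\delta_i$ be the number of clauses that touch block $i$. The Fejér kernel

$$\kappa(t)=\Big|\frac1R\sum_{j=0}^{R-1}e^{2\pi \mathrm i jt}\Big|^2=\sum_{|j|<R}\frac{R-|j|}{R^2}\,e^{2\pi\mathrm i jt}$$

satisfies $\kappa\ge0$, $\kappa(0)=1$ and $\sum_{j=0}^{R-1}\kappa(t-j/R)=1$.

Given $y\in\mathbb R^d$, independently assign each block $i$ the value $j/R$ with probability $\kappa(y_i-j/R)$. Let $G_c(y)$ be the probability that clause $c$ is violated, and let $G=\sum_cG_c$. Then $G$ is $\mathbb Z^d$-periodic and $G\ge\mathrm{opt}$, with equality at any optimal assignment.

**Weights.** Each $G_c$ is a trigonometric polynomial in at most three coordinates. We undo Gaussian smoothing by setting

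$$U_c(y)=\sum_{\xi\in\mathbb Z^d}e^{2\pi^2|\xi|^2}\,\widehat G_c(\xi)\,e^{2\pi\mathrm i\xi^\top y},\qquad U=\sum_cU_c,\qquad W=e^{-\theta U},$$

where $\theta>0$ is a parameter. These functions are real, and $\mathbb E\,U(y+Z)=G(y)$ for $Z\sim\mathcal N(0,I_d)$.

**Centers.** A product grid that resolves the assignments would have at least $R^d\ge2^n$ points. A lattice rule needs far fewer. Take a prime $P\in(8^d,2\cdot8^d]$ and $\omega\in\mathbb Z^d$ such that

$$\omega^\top\xi\not\equiv0\pmod P\quad\text{for all }\xi\in\mathbb Z^d\text{ with }0<\|\xi\|_1\le d.\tag{7}$$

There are at most $2^d\binom{2d}d\le8^d$ such $\xi$. Once $\omega_1,\dots,\omega_{i-1}$ are fixed, each $\xi$ whose last nonzero entry is in position $i$ excludes one residue for $\omega_i$. So $\omega$ can be found greedily in time $e^{O(d)}$.

The centers $a_j$ are the points $z+t\omega/P$ of norm at most $6\sqrt d$, where $z\in\mathbb Z^d$ and $t\in\{0,\dots,P-1\}$. Their weights are $w_j=W(a_j)/(P(2\pi)^{d/2})$.

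**Moments.** Let $\Psi$ be the $K\times d$ matrix with rows $a_j^\top$. Set $\mu_j=\ln w_j-|a_j|^2/2$ and $C=\Psi\Psi^\top$, so that

$$\mathrm{LSE}(\mu+\Psi y)=F(y)+|y|^2/2.\tag{8}$$

**Lemma 3.** *Let $B=e^{65R^2}$, and suppose that $d\ge3$ and $\theta mB\le d/2$. Then $2d\le\ln K\le13d$, and*

$$-\theta\,\mathrm{opt}-e^{-d}\ \le\ V(\mu,C)-\frac d2\ \le\ F^*\ \le\ -\theta\,\mathrm{opt}+\frac{\theta^2B^2}2\sum_i\delta_i^2+e^{-d}.$$

Taking $\ell$ logarithmic in $n$, or constant, gives the two lower bounds.

**Theorem 2.** *The following hold for approximating either $V(\mu,C)$ or $F^*$, even when every input number has magnitude and bit length $O(\ln K)$.*

*(a) Under ETH, there is $c_1>0$ such that additive error $1/K$ is not achievable in time $O(K^{c_1\ln\ln K})$.*

*(b) Under Gap-ETH, there is $c_2>0$ such that, for every sufficiently small fixed $\alpha>0$, additive error $\alpha\ln K$ is not achievable in time $O(K^{c_2\ln\ln(1/\alpha)})$. In particular, no polynomial-time algorithm has error $o(\ln K)$.*

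An algorithm that returns a nearly optimal majorizer also approximates $V$, so the theorem applies to it.

## 5 APPLICATIONS TO KERNEL DENSITY ESTIMATION

A Gaussian kernel density estimate on $K$ data points is, after rescaling, the function $f=e^F$ with equal weights. Additive error in $F$ is multiplicative error in $f$, and unequal weights can be simulated by repeating points.

**Corollary 3.** *For Gaussian kernel density estimates in any dimension, a point with $f(y)\ge(1-\varepsilon)\max f$ can be found in randomized time $(\ln(K/\varepsilon))^{O(\ln K)}\,\mathrm{poly}(N)$. For $\varepsilon=1/K$, time $K^{\Omega(\log\log K)}$ is necessary under ETH. Approximation ratio $K^\alpha$ is achievable in randomized polynomial time for every fixed $\alpha>0$, while ratio $K^{o(1)}$ is not, under Gap-ETH.*

This gives the hardness result for the Gaussian kernel that Luo et al. (2023) asked for. It also shows that, at inverse-polynomial accuracy, the problem is not NP-hard unless all of NP can be solved in randomized time $n^{O(\log\log n)}$.

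## 6 CONCLUSION

The best quadratic bound on log-sum-exp has a closed form for two classes. For $K$ classes, under ETH, computing it to inverse-polynomial accuracy takes time $K^{\Theta(\log\log K)}$. The constants in our algorithm are large, and we make no claim that it is practical. For error $\alpha\ln K$, the exact exponent remains between $\log\log(1/\alpha)$ and $\log(1/\alpha)$. Our hard instances have correlated logits, so faster algorithms may exist for diagonal $C$. We have also not treated majorizers that are required to be tangent at a given point.

## A PROOFS

We describe the algorithms in exact arithmetic and discuss rounding in Appendix B.

### A.1 Proof of Lemma 1

Let $\nu$ be the law of $(J_1,\dots,J_k)$ under (6), and let $\nu^*$ be the law of $k$ independent draws from $q^*$. Under $\nu^*$, the average $\bar y_t$ has mean $y^*$, and (4) gives $\mathbb E_{\nu^*}|\bar y_t-y^*|^2\le2L/t$. By Markov's inequality, the event $E=\{|\bar y_k-y^*|^2\le4L/k\}$ has $\nu^*(E)\ge\frac12$.

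The chain rule for relative entropy and (5) give

$$\mathrm{KL}(\nu^*\|\nu)\le L+\sum_{t=1}^{k-1}\mathbb E_{\nu^*}\mathrm{KL}\big(q^*\|q(\bar y_t)\big)\le L+\sum_{t=1}^{k-1}\frac Lt\le L(2+\ln k).$$

Data processing, applied to the indicator of $E$, gives $\mathrm{KL}(\nu^*\|\nu)\ge\nu^*(E)\ln(1/\nu(E))-\ln2$. Hence $\ln(1/\nu(E))\le2L(2+\ln k)+2\ln2$. ∎

### A.2 Proof of Lemma 2

Set $\sigma=2\sqrt L$, $r=\frac14(48\sigma)^{-3}$ and $\rho=r/(24\sigma)$. Let $p=q(\hat y)$, and let the random vector $\tilde a$ equal $\tilde a_j=a_j-\hat y$ with probability $p_j$. Expanding the squares in (3) gives

$$F(\hat y+h)-F(\hat y)=\psi(h)-\tfrac12h^\top h,\qquad\psi(h)=\ln\mathbb E\,e^{\tilde a^\top h}.\tag{9}$$

The point $h^*=y^*-\hat y$ satisfies $|h^*|\le\rho$ and $\nabla\psi(h^*)=h^*$.

**Tails.** By (5), $F(\hat y)\ge F^*-\frac12\ge\ln w_j-\frac12$, so $p_j\le e^{1/2-|\tilde a_j|^2/2}$. Consequently

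$$\mathbb E\,e^{|\tilde a|^2/4}\le e^{1/4}\sum_j\sqrt{p_j}\le e^{1/4}\sqrt K\le K.$$

Since $L\ge1$, Jensen's inequality gives $\mathbb E\,e^{|\tilde a|^2/\sigma^2}\le K^{1/L}=e$. It follows that $\Sigma=\mathrm{Cov}(\tilde a)=\nabla^2\psi(0)$ has trace at most $\sigma^2$. Using $t\le t^2+\frac14$, it also follows that $\mathbb E\,e^{|\tilde a|/\sigma}\le e^{5/4}<5$.

**Holomorphic extension.** For complex $h$ with $|h|\le1/(8\sigma)$, convexity of the exponential gives

$$\big|\mathbb E\,e^{\tilde a^\top h}-1\big|\le\mathbb E\,e^{|\tilde a|/(8\sigma)}-1\le\tfrac18\big(\mathbb E\,e^{|\tilde a|/\sigma}-1\big)<\tfrac12.$$

So $\psi$ is holomorphic on this ball, with $|\psi|\le\ln2$. At points with $|h|\le1/(16\sigma)$, apply Cauchy's estimate with radius $1/(48\sigma)$ in each of three unit directions. This bounds the third derivative of $\psi$ by $(48\sigma)^3$. Hence, in operator norm,

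$$\|\nabla^2\psi(h)-\Sigma\|\le\tfrac14\quad\text{for all complex }h\text{ with }|h|\le r.\tag{10}$$

**Eliminating directions.** Choose real orthonormal vectors $u_1,\dots,u_s$, with $s\le8\sigma^2$, such that the projector $\Pi$ onto their orthogonal complement satisfies $\|\Pi\Sigma\|\le\frac14$. The eigenvectors of $\Sigma$ with eigenvalue above any threshold in $[\frac18,\frac14]$ will do.

By (10), the map $T(h)=\Pi\nabla\psi(h)$ is $\frac12$-Lipschitz on the complex ball $|h|\le r$. Since $T(h^*)=\Pi h^*$, we have $|T(h)|\le\frac32\rho+\frac12|h|$ on that ball.

For $z\in\mathbb C^s$ with all $|z_i|\le2$, let $u(z)=\rho\sum_iz_iu_i$. Then $|u(z)|\le2\rho\sqrt s\le r/4$. If $|v|\le r/2$, then

$$|T(u(z)+v)|\le\tfrac r8+\tfrac{3r}8=\tfrac r2.$$

So $v\mapsto T(u(z)+v)$ is a contraction of the ball $|v|\le r/2$. Its iterates from $0$ converge at rate $2^{-t}$, uniformly in $z$, to the unique fixed point $v(z)$. Thus $v(z)$ is holomorphic on the open polydisc of radius 2, and it is real for real $z$. Define

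$$h(z)=u(z)+v(z),\qquad g(z)=\psi(h(z))-\tfrac12h(z)^\top h(z).$$

Then $g$ is holomorphic on the same polydisc, with $|g|\le\ln 2+r^2/2\le1$. For real $z$, (9) gives $g(z)=F(\hat y+h(z))-F(\hat y)$.

Since $|h^*|\le\rho$, some $z^*\in[-1,1]^s$ has $u(z^*)=(I-\Pi)h^*$. Uniqueness of the fixed point gives $v(z^*)=\Pi h^*$, so $g(z^*)=F^*-F(\hat y)$. It therefore suffices to maximize $g$ on $[-1,1]^s$. If $s=0$, the iteration alone finds $h^*$.

**Polynomial approximation.** Write $g(z)=\sum_\beta g_\beta z^\beta$. The coefficients are real, and Cauchy's estimate gives $|g_\beta|\le2^{-\|\beta\|_1}$. Let $D=2s+\lceil\log_2(8/\varepsilon)\rceil$ and

$$g_D(z)=\sum_\beta g_\beta\,z^{\beta\bmod D}.$$

On the unit polydisc,

$$|g-g_D|\le2\sum_{\beta:\ \max_i\beta_i\ge D}2^{-\|\beta\|_1}\le2s\,2^{s-D}\le\varepsilon/8.$$

The polynomial $g_D$ agrees with $g$ at the $D^s$ points whose coordinates are $D$-th roots of unity. Its coefficients are therefore the normalized discrete Fourier transform of those values. We compute each value to within $\varepsilon/(16D^s)$ by the contraction, and round the coefficients to real rationals with the same accuracy. This gives a polynomial $\tilde g$ with $|\tilde g-g|\le\varepsilon/4$ on $[-1,1]^s$.

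**Maximization.** Renegar (1992, Theorem 1.1) decides whether $M$ polynomial inequalities of degree at most $D'\ge2$ in $s$ real variables, with $\tau$-bit integer coefficients, have a solution, in time $(MD')^{O(s)}\mathrm{poly}(\tau)$. We apply this to the condition that $\tilde g$ reaches a given level inside a given box, with $M=2s+1$ and $D'=sD$.

Bisect first on the level and then on each coordinate. As $\tilde g$ is $D^{O(s)}$-Lipschitz, polynomially many queries give $z\in[-1,1]^s$ with $\tilde g(z)\ge\max\tilde g-\varepsilon/4$. Then $g(z)\ge g(z^*)-3\varepsilon/4$. We return $\hat y+h(z)$, computed accurately enough to change $F$ by at most $\varepsilon/4$.

Since $s=O(L)$ and $D=O(\ln(K/\varepsilon))$, the running time is as claimed. ∎

### A.3 Proof of Theorem 1

**Part (a).** Take $k=\lceil4L/\rho^2\rceil=O(L^5)$ and run (6) independently $\lceil8K^{4+2\ln k}\rceil$ times. By Lemma 1, with probability at least $1-e^{-2}$ some run ends within $\rho$ of $y^*$. Apply Lemma 2 to every endpoint, abandoning any call that fails or exceeds its time bound, and return the output with the largest $F$. The number of runs is $K^{O(\ln(2L))}$, which is within the stated time.

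For error $\alpha L$, take $k=\lceil2/\alpha\rceil$ and omit the refinement. By (5), a successful run has $F^*-F(\bar y_k)\le2L/k\le\alpha L$.

In both cases, repetition makes the failure probability exponentially small.

**Part (b).** We reduce the problem with any error $\varepsilon>0$ to polynomially many calls of part (a) with error $\varepsilon/4$. Let $\eta=\varepsilon/(10(1+\operatorname{tr}C))$.

We first exhibit a ball of good majorizers with bounded coefficients. Take a majorizer $Q_0$ with $\mathrm{val}(Q_0)\le V+\eta$. It is convex because it dominates an affine function. Define

$$Q_1(x)=\eta+\min_{x'}\big\{Q_0(x')+|x-x'|^2/(4\eta)\big\}.$$

This is a quadratic with Hessian between $0$ and $I/(2\eta)$, and $Q_1\le Q_0+\eta$. It is a majorizer because $\mathrm{LSE}(x)\le Q_0(x')+|x-x'|$ and $t\le\eta+t^2/(4\eta)$. By (2), its constant term satisfies $0\le c-\mathrm{LSE}(\mu)\le\frac12\operatorname{tr}C+2\eta$. Evaluating $Q_1\ge\mathrm{LSE}$ at unit distance from $\mu$ gives $|b|\le c-\mathrm{LSE}(\mu)+1+1/(4\eta)$.

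In coefficient space, with the Frobenius norm on $A$, let $\mathcal B$ be the ball of radius $\eta$ around $Q_1+2\eta(1+|x-\mu|^2)$. By Cauchy–Schwarz, every $Q'\in\mathcal B$ satisfies

$$Q_1\le Q'\le Q_1+3\eta(1+|x-\mu|^2).$$

Hence every $Q'\in\mathcal B$ is a majorizer with $\mathrm{val}(Q')\le V+\varepsilon/2$. Its Hessian is at least $\eta I$.

Now run the central-cut ellipsoid method (Grötschel et al., 1988), starting from a ball that contains $\mathcal B$ by the coefficient bounds above. At a query $Q=(c,b,A)$, do the following.

1. If $A\not\succeq\eta I$, find $v$ with $v^\top Av<\eta|v|^2$ and keep the half-space $v^\top A'v\ge v^\top Av$.
2. Otherwise, use (3) and part (a) to find $x$ that maximizes $\mathrm{LSE}-Q$ to within $\varepsilon/4$. Estimate $\mathrm{LSE}(x)-Q(x)$ to within $\varepsilon/8$. If the estimate exceeds $\varepsilon/8$, keep the half-space $Q'(x)\ge Q(x)$.
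3. Otherwise, $Q+\varepsilon/2$ is a majorizer. Record it and keep the half-space $\mathrm{val}(Q')\le\mathrm{val}(Q)$.

Cuts of the first two kinds remove no point of $\mathcal B$. After $\mathrm{poly}(N,\log(2+1/\varepsilon))$ steps the ellipsoid has smaller volume than $\mathcal B$, so a cut of the third kind has removed some $Q'\in\mathcal B$. At that step $\mathrm{val}(Q)<\mathrm{val}(Q')\le V+\varepsilon/2$. The best recorded majorizer therefore has value at most $V+\varepsilon$. We repeat each call to part (a) enough times that all calls succeed with probability at least $2/3$. ∎

### A.4 Proof of Lemma 3

**Fourier norm.** For a $\mathbb Z^d$-periodic function $H$, let $\|H\|=\sum_\xi|\widehat H(\xi)|\,e^{3\|\xi\|_1}$. This norm is submultiplicative, is translation invariant, and dominates $\sup|H|$.

Each $G_c$ is a sum of at most $R^3$ products of at most three shifted kernels in distinct coordinates, and the Fourier coefficients of $\kappa$ are non-negative with sum 1. So $\sum_\xi|\widehat G_c(\xi)|\le R^3$, and the frequencies satisfy $|\xi|^2\le3R^2$ and $\|\xi\|_1\le3R$. As $R\ge2$,

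$$\|U_c\|\le R^3e^{6\pi^2R^2+9R}\le B.$$

Since $\theta mB\le d/2$, we get $\|W\|\le e^{d/2}$ and $e^{-d/2}\le W\le e^{d/2}$.

**The continuous mixture.** Let $f_\infty(y)=\mathbb E\,W(y+Z)$, which is at least $e^{-d/2}$. Changing $Z_i$ changes $U(y+Z)$ by at most $2B\delta_i$. For a function $S$ of independent variables with differences bounded by $c_i$, one has $\ln\mathbb E\,e^{S-\mathbb ES}\le\frac18\sum_ic_i^2$ (McDiarmid, 1989). Together with Jensen's inequality, this gives

$$-\theta G(y)\le\ln f_\infty(y)\le-\theta G(y)+\tfrac12\theta^2B^2\sum_i\delta_i^2.\tag{11}$$

**Discretization.** Let $\varphi$ be the standard Gaussian density. By Poisson summation,

$$\Theta(u):=\sum_{z\in\mathbb Z^d}\varphi(u+z)=\sum_{\xi\in\mathbb Z^d}e^{-2\pi^2|\xi|^2}e^{2\pi\mathrm i\xi^\top u}.$$

Thus $\|\Theta\|=\big(\sum_{j\in\mathbb Z}e^{-2\pi^2j^2+3|j|}\big)^d\le e^{d/2}$. The function $H_y(a)=W(a)\Theta(a-y)$ therefore has $\|H_y\|\le e^d$, and $\widehat H_y(0)=f_\infty(y)$.

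Without the restriction $|a_j|\le6\sqrt d$, our mixture would equal

$$\frac1P\sum_{t=0}^{P-1}H_y(t\omega/P)=\sum_{\xi:\ \omega^\top\xi\equiv0\ (\mathrm{mod}\ P)}\widehat H_y(\xi).$$

By (7), every nonzero $\xi$ in this sum has $\|\xi\|_1>d$. So the sum differs from $f_\infty(y)$ by at most $e^{-3d}\|H_y\|\le e^{-2d}$.

**Truncation.** For every real $u$, comparison with an integral gives

$$\sum_{j\in\mathbb Z}e^{-(j+u)^2/4}\le1+2\sqrt\pi<5.\tag{12}$$

Dropping centers can only decrease the mixture. If $y\in[-2,2]^d$, each dropped center $a$ has $|a-y|>4\sqrt d$. By (12), the dropped centers then contribute at most

$$e^{d/2}\,e^{-4d}\,(5/\sqrt{2\pi})^d\le e^{-2d}.$$

Dividing these errors by $f_\infty\ge e^{-d/2}$ and using $d\ge3$, we obtain

$$F\le\ln f_\infty+e^{-d}\ \text{ on }\mathbb R^d,\qquad F\ge\ln f_\infty-e^{-d}\ \text{ on }[-2,2]^d.\tag{13}$$

With (11) and $G\ge\mathrm{opt}$, this proves the last inequality of the lemma.

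**Size.** Each value of $t$ contributes at least one center, namely its representative in $[0,1)^d$. By (12) it contributes at most $\sum_ae^{(36d-|a|^2)/4}\le(5e^9)^d$. Hence $e^{2d}\le P\le K\le P(5e^9)^d\le e^{13d}$.

**Upper bound on $V$.** Let $\Psi^+$ be the pseudoinverse of $\Psi$. Put $y(x)=\Psi^+(x-\mu)$ and $x_\perp=x-\mu-\Psi y(x)$. By (8) and the Lipschitz property, for every $\eta>0$,

$$\mathrm{LSE}(x)\le F^*+\tfrac12|y(x)|^2+\eta+|x_\perp|^2/(4\eta).$$

The right side is thus a majorizer. We compute its value using $X=\mu+\Psi Z$, for which $X_\perp=0$ and $|y(X)|\le|Z|$. Letting $\eta\to0$ gives $V\le F^*+d/2$.

**Lower bound on $V$.** Let $u\in[0,1)^d$ be an optimal assignment. The mean-zero law on $\{u_i-1,u_i\}$ has variance at most $\frac14$, and the mean-zero law on $\{u_i-2,u_i+1\}$ has variance at least 2. Some mixture of the two has variance 1. Let $Y$ have independent coordinates with these mixed laws.

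Then $\mu+\Psi Y$ has mean $\mu$ and covariance $C$. Also $Y\in[-2,2]^d$, and $G(Y)=\mathrm{opt}$ by periodicity. From (2), (8), (11) and (13),

$$V\ge\mathbb E\,F(Y)+d/2\ge-\theta\,\mathrm{opt}-e^{-d}+d/2.\qquad∎$$

### A.5 Proof of Theorem 2

The centers can be listed coordinate by coordinate in time $e^{O(d)}$, since the count from (12) also bounds the number of prefixes. They are rational with denominator $P$. We round each $\ln w_j$, and with it $\mu_j$, to within $e^{-d}$. Because LSE is 1-Lipschitz in the maximum norm, this changes $V$ and $F^*$ by at most $e^{-d}$.

With the parameters below, the instance is built in time $e^{O(d)}\mathrm{poly}(n)$, and its entries have magnitude and bit length $O(d)$. Let $v$ denote either $V-d/2$ or $F^*$. By Lemma 3, a satisfiable formula gives $v\ge-2e^{-d}$.

**Part (a).** Remove repeated clauses, so that $m=O(n^3)$. Take $\ell=\lfloor\frac14\log_2n\rfloor$ and $\theta=1/(6B^2m^2)$. Then $d=\Theta(n/\log n)$, $\theta\ge e^{-O(\sqrt n)}$ and $\theta mB\le1$.

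Since $\sum_i\delta_i^2\le3m^2$, an unsatisfiable formula gives $v\le-\frac34\theta+2e^{-d}$. As $1/K\le e^{-d}=o(\theta)$, error $1/K$ distinguishes the two cases for large $n$. An algorithm with running time $O(K^{c_1\ln\ln K})$ would therefore decide 3-SAT in time

$$2^{o(n)}+e^{O(c_1d\ln d)}=2^{O(c_1n)}.$$

For small $c_1$ this contradicts ETH.

**Part (b).** Now $m\le\Delta n$ and $\delta_i\le\Delta\ell$. Let $\ell$ be a constant and take $\theta=\gamma/(4B^2\Delta^2\ell)$, so that $\theta mB\le d/2$. For large $n$ we have $d\le2n/\ell$, and hence

$$\tfrac12\theta^2B^2\sum_i\delta_i^2\le\theta^2B^2\Delta^2\ell n=\theta\gamma n/4.$$

If $\mathrm{opt}\ge\gamma n$, then $v\le-\frac34\theta\gamma n+2e^{-d}$. For large $n$, the two cases are separated by at least

$$\frac{\theta\gamma n}2\ge\frac{\gamma^2d}{16B^2\Delta^2}\ge\frac{\gamma^2\ln K}{208B^2\Delta^2}.$$

Given $\alpha$, choose the largest $\ell$ with $\alpha<\gamma^2e^{-130\cdot4^\ell}/(416\Delta^2)$. Then error $\alpha\ln K$ distinguishes the cases, and $\ell=\Theta(\ln\ln(1/\alpha))$. An algorithm with running time $O(K^{c_2\ln\ln(1/\alpha)})$ would solve the promise problem in time $2^{O(n/\ell)}+2^{O(c_2n)}$. For small $c_2$ and $\alpha$ this contradicts Gap-ETH. ∎

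### A.6 Proof of Corollary 3

The algorithms are those of Theorem 1(a).

For the lower bounds, repeat center $j$ exactly $\lceil e^dw_j/\min_iw_i\rceil$ times and give all copies equal weight. This changes $F$ by a known constant plus an error of at most $e^{-d}$. The original weights are within a factor $e^{O(d)}$ of one another, so the number of points remains between $e^{2d}$ and $e^{O(d)}$. Evaluating $F$ at an approximate mode estimates $F^*$, and the proof of Theorem 2 applies with different constants. ∎

## B NUMERICAL PRECISION

It suffices to compute elementary functions and matrix decompositions to $\mathrm{poly}(N,\log(2+1/\varepsilon))$ bits, with weights stored as logarithms.

- The process (6) need only be simulated to total variation distance one tenth of the probability in Lemma 1. This takes $O(L\ln(2k))$ bits per probability.
- In Lemma 2, the eigenvalue threshold may lie anywhere in $[\frac18,\frac14]$, so an approximate eigendecomposition suffices and no spectral gap is needed. The fixed-point iteration is a contraction, so rounding errors do not accumulate. The interpolation error was accounted for in Appendix A.2.
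- Candidate modes need only be compared to within a constant fraction of $\varepsilon$, which we absorb by halving $\varepsilon$.
- The ellipsoid method is run with the standard rounding of Grötschel et al. (1988), which keeps its queries of polynomial length.

The stated running times therefore hold in bit operations, which is the model of Theorem 2.
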